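\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{scheme}{Scheme}
\newtheorem{remark}{Remark}

\newcommand{\etal}{\textit{et al.}}
\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\XJ}{X^{(\calJ)}}
\newcommand{\bH}{\mathbf{H}}

\title{What the parts leave of the list:\\
A chain-rule approach to symbol secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calmon \etal\ bounded the $\epsilon$-symbol secrecy of list-source codes with
vanishing error for a finite memoryless source. They showed that MDS codes,
when they exist, meet the bound for a uniform source and $\epsilon=0$. We
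read the bound and its attainment off a single identity. Discarding one term
gives the bound, and for an MDS code that term is zero. The proof is
self-contained, recovers the rate list function on the way, and gives the
exact secrecy of MDS codes on uniform sources for all $0\le\epsilon<H(X)$.
As a supplement, we use the same identity to show that for
$0<\epsilon<H(X)$ the bound, with its original definition of secrecy, is
asymptotically tight for every finite memoryless source.
\end{abstract}

\section{Introduction}

An encoder that works below the entropy of its source leaves an observer with
a list of candidate messages. A long list need not protect individual
symbols, since all of its members may begin in the same way. To measure that
protection, Calmon, M\'edard, Zeger, Barros, Christiansen and Duffy
\cite{lists} introduced \textit{$\epsilon$-symbol secrecy}. It is the largest
fraction $t/n$ for which no $t$ of the $n$ source symbols leak more than
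$\epsilon$ bits per symbol.

Their main result has two halves. First, for a memoryless source $X$ on a
finite alphabet $\calX$ and $0\le\epsilon<H(X)$, codes with vanishing error
and lists of size $|\calX|^{nL}$ have asymptotic symbol secrecy at most
$L\log|\calX|/(H(X)-\epsilon)$. Second, for a uniform source and
$\epsilon=0$, the syndrome of a maximum distance separable (MDS) code meets
this bound at finite length. They also find the least rate for a given list
size, bound the total leakage, and show that a code meeting the secrecy bound
has optimal output entropy.

We give a simpler proof of these results by following one quantity, the
uncertainty that remains about the message once the codeword \textit{and} $t$
source symbols are known. We call it the \textit{residual}. By the chain
rule, it is exactly what is lost when the uncertainty about $t$ symbols is
compared with the uncertainty about the message. It is nonnegative, which
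gives the secrecy bound. For an MDS code of dimension $k\le t$ it is zero,
which gives attainment.

The arguments of \cite{lists} are individually short, and the saving is in
how many of them are needed. The four separately proved converse statements
(Propositions 1, 3, 4 and 5 there) are all contained in one two-sided
inequality, \eqref{eq:chain} below. The MDS case becomes a substitution in
the identity behind that inequality. It needs no count of projections and
covers positive $\epsilon$ at no extra cost. We invoke no counting lemma or
coding theorem, only elementary properties of entropy and Chebyshev's
inequality. We also account for decoding errors at a step where \cite{lists}
omits them.

\subsection{Related work}

The simplest earlier proofs that we know are those of \cite{lists} and its
extended version \cite{hiding}. Both obtain the rate converse from a lemma on
the size of probable sets \cite[Lemma 2.14]{ck}, and both treat the secrecy
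bound and the total leakage separately. To reach the optimal rate,
\cite{lists} composes an optimal source code with a linear code, and
\cite{hiding} adds a proof that splits the message between two source codes.
We keep their MDS scheme and their idea of comparing equivocation with list
size, which descends from Shannon's bound on the key \cite{shannon49}.

Our tools are classical. The list form of Fano's inequality goes back to
Ahlswede, G\'acs and K\"orner \cite{agk}; see also \cite[App.~3.E]{rs}.
Encoding only the probable sequences is due to Shannon \cite{shannon48}. The
linear growth of the leakage of an MDS syndrome is familiar from the wiretap
channel II of Ozarow and Wyner \cite{ow}, and its zero-leakage case from
resilient functions \cite{chor,stinson}. Our contribution is the shorter
route through these tools.

The supplement on non-uniform sources uses random binning \cite{cover}, with
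a union bound of the kind used for list decoding from erasures
\cite{guruswami}. Hayashi and Matsumoto \cite{hm} study the related problem
of non-uniform messages that conceal one another on a wiretap channel.

\subsection{Source and threat model}

Alice holds $X^n=(X_1,\dots,X_n)$, drawn i.i.d.\ from a distribution $p$ on
an alphabet $\calX$ of finite size $q\geq2$. She publishes a deterministic
function $Y$ of $X^n$. Eve sees $Y$, knows $p$ and the code, and has
unlimited computing power. For $\calJ\subseteq\{1,\dots,n\}$ we write
$\XJ=(X_i)_{i\in\calJ}$, and we measure what Eve learns about these symbols
by $I(\XJ;Y)$. Logarithms are binary, $H_b$ is the binary entropy function,
and $a^+=\max\{a,0\}$.

Section \ref{sec:limits} proves the identity and a bound on equivocation.
Section \ref{sec:design} determines the rate list function. Section
\ref{sec:security} proves the main result, in Propositions \ref{prop:bound}
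and \ref{prop:mds}. Section \ref{sec:general} contains the supplement, on
which nothing else depends, and section \ref{sec:conc} concludes.

\section{Lists and equivocation: Fundamental limits}
\label{sec:limits}

We first recall the coding problem of \cite{lists}.

\begin{defn}
A \textit{list-source code} $\calC_n$ has an encoder
$f:\calX^n\to\{1,\dots,N\}$ and, for each index $y$, a list
$g(y)\subseteq\calX^n$ of size $M\ge1$. We write $Y=f(X^n)$, $N=2^{nR_n}$,
$M=q^{nL_n}$ and $e_n=\Pr(X^n\notin g(Y))$.
\end{defn}

\begin{defn}
\label{def:achieve}
A sequence of codes \textit{achieves} $(R,L)$, where $0\le L\le1$, if
$\limsup R_n\le R$, $L_n\to L$ and $e_n\to0$. The \textit{rate list function}
$R(L)$ is the infimum of the $R$ for which some sequence achieves $(R,L)$.
\end{defn}

In \cite{lists} achievability is phrased with arbitrarily small tolerances.
Letting them tend to zero slowly gives the form above. The achievable region
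will turn out to be closed, so the closure taken there changes nothing.

\begin{prop}
\label{prop:tools}
Let $Z$ be any discrete observation of $X^n$. For every set $\calJ$ of $t$
positions,
\begin{multline}
\label{eq:id}
H(X^n|Z)=tH(X)-I(\XJ;Z)\\
+\underbrace{H(X^n|Z,\XJ)}_{\text{residual}}.
\end{multline}
If $Z$ determines a list of at most $M$ sequences that misses $X^n$ with
probability $e$, then
\begin{equation}
\label{eq:list}
H(X^n|Z)\le \log M+H_b(e)+en\log q.
\end{equation}
\end{prop}

\begin{proof}
Identity \eqref{eq:id} is the chain rule, since
$H(\XJ|Z)=tH(X)-I(\XJ;Z)$. For \eqref{eq:list}, let $E$ indicate a miss, so
that $H(X^n|Z)\le H_b(e)+H(X^n|Z,E)$. Given $Z$, the message has at most $M$
possible values if $E=0$, and at most $q^n$ if $E=1$.
\end{proof}

For a list-source code, $H(X^n|Y)=nH(X)-H(Y)$. Thus \eqref{eq:list} reads
\begin{equation}
\label{eq:rate}
H(X)-\tfrac1n H(Y)\le L_n\log q+\delta_n,
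\end{equation}
where $\delta_n=H_b(e_n)/n+e_n\log q$. This correction tends to zero with
$e_n$, and it equals zero for an error-free code.

\section{Code design}
\label{sec:design}

If only the rate matters, the lists need no structure. For a block length $n$
and $0\le m\le n$, let
\[
\calT_m=\bigl\{u\in\calX^m:\ p(u)\ge 2^{-mH(X)-n^{2/3}}\bigr\},
\]
where $p(u)=\prod_i p(u_i)$. Let $\sigma^2$ be the variance of $\log p(X)$.
Summing probabilities and applying Chebyshev's inequality give, respectively,
\begin{equation}
\label{eq:typ}
\begin{gathered}
|\calT_m|\le 2^{mH(X)+n^{2/3}},\\
\Pr(X^m\notin\calT_m)\le\sigma^2n^{-1/3}.
\end{gathered}
\end{equation}

\begin{scheme}
\label{scheme:cut}
Put $M=\lceil q^{nL}\rceil$ and cut $\calT_n$ into
$N=\lceil|\calT_n|/M\rceil$ groups of at most $M$ sequences.

\textit{Encoding}: Send the index of the group containing $X^n$, or $1$ if
there is none.

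\textit{Decoding}: Output that group, padded to size $M$.
\end{scheme}

\begin{prop}
\label{prop:rate}
For every finite memoryless source and $0\le L\le1$, the pair $(R,L)$ is
achievable if and only if $R\ge(H(X)-L\log q)^+$. In particular,
\[
R(L)=(H(X)-L\log q)^+.
\]
\end{prop}

\begin{proof}
Necessity follows from \eqref{eq:rate} and $0\le H(Y)\le nR_n$. By
\eqref{eq:typ}, scheme \ref{scheme:cut} has $e_n\to0$ and
$N\le 1+2^{n(H(X)-L\log q)+n^{2/3}}$, which gives sufficiency.
\end{proof}

\begin{remark}
The linear scheme of \cite[Prop.~2]{lists} cuts along cosets. It starts from
a source code with vanishing error and values in $\mathbb{F}_r^{m}$, where
$m\log r=nH(X)+o(n)$. It groups these values by the cosets of a subspace of
dimension $k\le m$, where $k\log r=nL\log q+o(n)$. There are $r^{m-k}$ groups
of size $r^k$, and a list fails only if the source code does. Hence this
scheme also achieves $(R(L),L)$.
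\end{remark}

\section{Security analysis}
\label{sec:security}

We now use \eqref{eq:id} twice, first for an arbitrary code and then for a
code whose residual is zero.

\subsection{Symbol secrecy}

\begin{defn}[\cite{lists}]
\label{def:mu}
Fix $0\le\epsilon\le H(X)$. Call $t\in\{0,\dots,n\}$ \textit{admissible} for
$\calC_n$ if $I(\XJ;Y)\le t\epsilon$ whenever $|\calJ|=t$. The
\textit{$\epsilon$-symbol secrecy} $\mu_\epsilon(\calC_n)$ is the largest
value of $t/n$ with $t$ admissible. For a sequence of codes,
$\mu_\epsilon=\liminf_n\mu_\epsilon(\calC_n)$.
\end{defn}

\begin{prop}
\label{prop:bound}
For a finite memoryless source and $0\le\epsilon\le H(X)$, every list-source
code satisfies
\begin{equation}
\label{eq:chain}
\begin{split}
\mu_\epsilon(\calC_n)\,(H(X)-\epsilon)&\le H(X)-\tfrac1nH(Y)\\
&\le L_n\log q+\delta_n.
\end{split}
\end{equation}
If $\epsilon<H(X)$ and a sequence of codes achieves $(R,L)$, then
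\begin{equation}
\label{eq:main}
0\le\mu_\epsilon\le\min\left\{\frac{L\log q}{H(X)-\epsilon},\,1\right\}.
\end{equation}
If, in addition, $\mu_\epsilon=L\log q/(H(X)-\epsilon)$, then
$H(Y)/n\to R(L)$.
\end{prop}

\begin{proof}
Take $Z=Y$ and $t=n\mu_\epsilon(\calC_n)$ in \eqref{eq:id}, and discard the
residual. This gives $H(X^n|Y)\ge t(H(X)-\epsilon)$, the first inequality in
\eqref{eq:chain}. The second is \eqref{eq:rate}. Letting $n\to\infty$ gives
\eqref{eq:main}. In the case of equality, \eqref{eq:chain} squeezes $H(Y)/n$
to $H(X)-L\log q$. This limit is nonnegative, so it equals $R(L)$.
\end{proof}

Since $H(Y)=I(X^n;Y)$, the first inequality in \eqref{eq:chain} is also the
bound on total leakage in \cite[Prop.~4]{lists}.

\begin{remark}
The term $\delta_n$ cannot be left out at finite length. The proof of
\cite[Prop.~3]{lists} uses $H(\XJ|Y)\le\log M$, which may fail when errors
are allowed. For example, let $Y$ be the parity of $n\ge2$ uniform bits, and
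let each list omit one word of its parity class. Then $e_n=2^{1-n}$, but
$H(\XJ|Y)=n-1>\log M$ for $|\calJ|=n-1$. The earlier argument therefore needs
an estimate such as \eqref{eq:list} as well. Its conclusion is unaffected.
\end{remark}

\subsection{MDS codes leave no residual}

An $(n,k)$ MDS code is a $k$-dimensional subspace of $\Fq^n$ whose nonzero
words have more than $n-k$ nonzero entries. Reed--Solomon codes are examples
for all $1\le k\le n\le q$.

\begin{scheme}[\cite{lists}]
\label{scheme:mds}
Let $\bH$ be an $(n-k)\times n$ parity check matrix of an $(n,k)$ MDS code.

\textit{Encoding}: Send $Y=\bH X^n$.

\textit{Decoding}: Output the coset $\{x:\bH x=Y\}$.
\end{scheme}

This code is error-free and has $L_n=k/n$.

\begin{prop}
\label{prop:mds}
If $X$ is uniform on $\Fq$ and $0\le\epsilon<\log q$, then scheme
\ref{scheme:mds} has
\begin{equation}
\label{eq:mds}
\mu_\epsilon(\calC_n)=\min\left\{\frac1n
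\left\lfloor\frac{k\log q}{\log q-\epsilon}\right\rfloor,\,1\right\}.
\end{equation}
In particular, $\mu_0(\calC_n)=k/n=L_n$. No error-free code with the same
length and list size has greater $\epsilon$-symbol secrecy.
\end{prop}

\begin{proof}
Given $Y$, the message is uniform on a coset, so $H(X^n|Y)=k\log q$. Two
words of a coset that agree in $k$ positions differ by a codeword with at
most $n-k$ nonzero entries, so they are equal. Hence the residual is zero for
$|\calJ|=t\ge k$, and \eqref{eq:id} becomes
\[
I(\XJ;Y)=(t-k)\log q.
\]
Thus $t\in\{k,\dots,n\}$ is admissible exactly when
$t(\log q-\epsilon)\le k\log q$, which holds at least for $t=k$. This gives
\eqref{eq:mds}, the largest value that \eqref{eq:chain} allows when
$\delta_n=0$.
\end{proof}

All six propositions of \cite{lists} have now been proved.

\begin{remark}
\label{rem:variant}
In \cite{hiding}, secrecy $t/n$ requires every size up to $t$ to be
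admissible. Both propositions of this section hold for that variant too. It
can only lower the left side of \eqref{eq:chain}. For scheme \ref{scheme:mds}
it changes nothing, since sets of fewer than $k$ symbols leak nothing and
$(t-k)^+/t$ is nondecreasing in $t$.
\end{remark}

\section{List-source codes for non-uniform sources}
\label{sec:general}

Proposition \ref{prop:mds} needs a uniform source and an MDS code of the
required length. For positive $\epsilon$, however, \eqref{eq:id} shows that a
residual of $o(n)$ is asymptotically as good as zero. A random encoder
provides one over any fixed alphabet.

\begin{prop}
\label{prop:general}
For every finite memoryless source, $0<\epsilon<H(X)$ and $0\le L\le1$, there
is a sequence of codes that achieves $(R(L),L)$ and whose symbol secrecy, in
the sense of Definition \ref{def:mu}, equals the upper bound in
\eqref{eq:main}.
\end{prop}

\begin{proof}
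For $L=0$, use scheme \ref{scheme:cut}. Otherwise put
\begin{gather*}
\lambda=\min\{L\log q/H(X),1\},\qquad k=\lfloor\lambda n\rfloor,\\
N=\bigl\lceil2^{(n-k)H(X)+n^{2/3}}\bigr\rceil,
\end{gather*}
and choose the values $f(x)\in\{1,\dots,N\}$ independently and uniformly. For
$|\calJ|=k$, $a\in\calX^k$ and an index $y$, let $\calA(\calJ,a,y)$ be the
set of $x\in\calX^n$ such that $f(x)=y$, $x^{(\calJ)}=a$, and the other $n-k$
symbols of $x$ form a word of $\calT_{n-k}$.

At most $N$ sequences meet the last two conditions, so
\[
\Pr\bigl(|\calA(\calJ,a,y)|\ge n\bigr)\le\binom{N}{n}N^{-n}\le\frac1{n!}.
\]
There are at most $2^nq^nN=2^{O(n)}$ triples $(\calJ,a,y)$. For large $n$ we
can therefore fix an $f$ for which all these sets have fewer than $n$
elements.

Decode $y$ to the union of $\calA(\{1,\dots,k\},a,y)$ over $a\in\calT_k$. By
\eqref{eq:typ}, the error probability is at most $2\sigma^2n^{-1/3}$, and the
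lists can be padded to the common size
$\min\{q^n,\lceil nq^{nL}2^{n^{2/3}}\rceil\}$. Hence $L_n\to L$ and
$R_n\to(1-\lambda)H(X)=R(L)$.

For $|\calJ|=k$, the list $\calA(\calJ,\XJ,Y)$ misses $X^n$ with probability
at most $\sigma^2n^{-1/3}$. By \eqref{eq:list} with $Z=(Y,\XJ)$, the residual
is $O(n^{2/3})$, uniformly in $\calJ$. Enlarging $\calJ$ cannot increase it.
Moreover,
\[
H(X^n|Y)\ge nH(X)-\log N\ge kH(X)-n^{2/3}-1.
\]
So \eqref{eq:id} gives, uniformly over $|\calJ|=t\ge k$,
\[
I(\XJ;Y)\le(t-k)H(X)+O(n^{2/3}).
\]
Consequently, $\lfloor\tau n\rfloor$ is admissible for large $n$ whenever
$\lambda\le\tau\le1$ and $\tau(H(X)-\epsilon)<\lambda H(X)$. Such $\tau$
exist because $\lambda\epsilon>0$, and their supremum is the right side of
\eqref{eq:main}. Proposition \ref{prop:bound} gives the reverse inequality.
\end{proof}

This argument gives no efficient encoder. It makes no claim for $\epsilon=0$,
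or for the variant in Remark \ref{rem:variant}.

\section{Conclusions}
\label{sec:conc}

For finite memoryless sources, the symbol secrecy bound of Calmon \etal\
follows from the nonnegativity of one conditional entropy and a bound on the
equivocation of a list. On a uniform source, MDS codes make that conditional
entropy vanish, so they are optimal among error-free codes for every
$0\le\epsilon<H(X)$. For an arbitrary finite memoryless source, random
binning makes it sublinear in the block length. Under the original definition
of symbol secrecy, this is enough to meet the bound asymptotically when
$0<\epsilon<H(X)$.

\begin{thebibliography}{13}

\bibitem{lists}
F.~du Pin Calmon, M.~M\'edard, L.~M. Zeger, J.~Barros, M.~M. Christiansen, and
K.~R. Duffy, ``Lists that are smaller than their parts: A coding approach to
tunable secrecy,'' in \emph{Proc. 50th Allerton Conf. on Communication,
Control, and Computing}, 2012, arXiv:1210.2126.

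\bibitem{hiding}
F.~du Pin Calmon, M.~M\'edard, M.~Varia, K.~R. Duffy, M.~M. Christiansen, and
L.~M. Zeger, ``Hiding symbols and functions: New metrics and constructions for
information-theoretic security,'' arXiv:1503.08513, 2015.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{shannon49}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst.
Tech. J.}, vol.~28, pp. 656--715, 1949.

\bibitem{agk}
R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities
with applications in multi-user communication,'' \emph{Z.
Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, pp. 157--177, 1976.

\bibitem{rs}
M.~Raginsky and I.~Sason, \emph{Concentration of Measure Inequalities in
Information Theory, Communications and Coding}, 2nd~ed., arXiv:1212.4663.

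\bibitem{shannon48}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst.
Tech. J.}, vol.~27, pp. 379--423 and 623--656, 1948.

\bibitem{ow}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab.
Tech. J.}, vol.~63, pp. 2135--2157, 1984.

\bibitem{chor}
B.~Chor, O.~Goldreich, J.~H{\aa}stad, J.~Friedman, S.~Rudich, and
R.~Smolensky, ``The bit extraction problem or $t$-resilient functions,'' in
\emph{Proc. 26th IEEE Symp. on Foundations of Computer Science}, 1985.

\bibitem{stinson}
D.~R. Stinson, ``Resilient functions and large sets of orthogonal arrays,''
\emph{Congressus Numerantium}, vol.~92, 1993.

\bibitem{cover}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for
ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp. 226--228,
1975.

\bibitem{guruswami}
V.~Guruswami, ``List decoding from erasures: Bounds and code constructions,''
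\emph{IEEE Trans. Inf. Theory}, vol.~49, pp. 2826--2833, 2003.

\bibitem{hm}
M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent and
non-uniform multiple messages,'' arXiv:1202.1332, 2012.

\end{thebibliography}

\end{document}
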